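\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}
\newtheorem*{rmk}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hp}{\widehat{\psi}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\title{Asymptotically minimal padding for separable transforms\\ of micromagnetic long-range interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FFT-based tensor methods for the micromagnetic potential transform each mode of the magnetization, form a Hadamard product and transform back. On a uniform $n\times n\times n$ grid of the unit cube they use transforms of length $2n-1$. We determine how short the transforms can be for a spectral-norm error $\epsilon\le c_0/n$, where $c_0$ is a small constant and $n$ is large. With the ordinary DFT the common length cannot be reduced at all. With arbitrary one-dimensional linear transforms the least common length is
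\[
n+\pi^{-2}\log n\,\big(2\log(1/\epsilon)-\log n\big)+\cO\big(\log(n/\epsilon)\log\log(n/\epsilon)\big).
\]
For $\epsilon=n^{-2}$ the padding thus drops from $n-1$ to $(3/\pi^2+o(1))\log^2n$. The upper bound uses an explicit isometric Fourier transform with nonequispaced frequencies and a kernel of low canonical rank. The lower bound allows kernels of any rank and transforms of any condition number. Corresponding formulas are proved for the Newton potential and the demagnetizing tensor.
\end{abstract}

\section{Introduction}
In a micromagnetic simulation the stray field couples every cell of the magnet to every other cell. On a uniform grid with $N=n^3$ cells this coupling is a discrete convolution, and the FFT lowers its cost from $\cO(N^2)$ to $\cO(N\log N)$ \cite{hockney,yuan}. For an isolated magnet the convolution is not periodic. Each axis is therefore padded with zeros from $n$ to $2n-1$ points, and about $8N$ Fourier coefficients are processed. Exl, Abert, Mauser, Schrefl, Stimming and Suess \cite{exl} carried this method over to canonical and Tucker tensors. The DFT is separable, so it acts on the factor matrices alone, and for fixed ranks their cost is quasi linear in $n$. The transforms still have length $2n-1$.

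Several techniques address this overhead. James \cite{james} combines a Dirichlet solver with a correction by boundary charges. Bowman and Roberts \cite{bowman} compute the padded transforms without storing the zeros. For the truncated kernel method \cite{vico}, Liu, Tang, Zhang and Zhang \cite{liu} found the optimal padding factor, $1+\sqrt3$ in three dimensions; precomputation brings it back to $2$. Closest to our construction are the optimal grids of Ingerman, Druskin and Knizhnerman \cite{idk}, see also \cite{dgk}. They replace the exterior domain of a finite difference Laplacian by $\cO(\log n\log(1/\epsilon))$ layers, and the resulting operator can be diagonalized axis by axis. These grids are optimal in the sense of rational approximation of an impedance function. We know of no earlier lower bound on the padding that applies to arbitrary transforms.

In this paper we keep the structure of the algorithm in \cite{exl} and leave its one-dimensional transforms and its kernel tensor free. We find the least padding, including the leading constant.

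Let $\Gamma(\bs x)=1/(4\pi\|\bs x\|)$ and let the magnetization $\bs m$ be supported in $\Omega=[0,1]^3$. Up to sign, the scalar potential is
\begin{align}\label{pot}
\phi(\bs x)=\sum_{q=1}^3\int_\Omega\partial_q\Gamma(\bs x-\bs y)\,m^{(q)}(\bs y)\,\mathrm d\bs y ,
\end{align}
and the stray field is its gradient. We treat the standard discretizations, with mesh size $h=1/n$, of the Newton potential ($\gamma=2$), the potential \eqref{pot} ($\gamma=1$) and the stray field ($\gamma=0$). For large $n$ and a spectral-norm error $\epsilon\le c_0h^\gamma$, the least common length of the three transforms is
\begin{align}\label{main}
n+d_\gamma+\cO\Big(\log\frac n\epsilon\,\log\log\frac n\epsilon\Big),\qquad
d_\gamma:=\frac{\log n}{\pi^2}\Big(2\log\frac1\epsilon-\gamma\log n\Big).
\end{align}
The remainder is of lower order than $d_\gamma$ if, for instance, $\epsilon=h^\beta$ with fixed $\beta>\gamma$.

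Both bounds come from Blaschke products $B$ of degree about $d_\gamma$. The solutions of $z^nB(z)=1$ are the frequencies of a short transform. Conversely, every accurate scheme must simultaneously represent certain Toeplitz matrices built from $B$. Their commutator has numerical rank about $2d_\gamma$, and an inequality of Strassen \cite{strassen} turns this into a bound on the length.

Sec.~\ref{formats} defines the class of algorithms. Sec.~\ref{operators} introduces the discrete operators and shows that the ordinary DFT cannot be shortened. Sec.~\ref{upper} constructs the short transforms, and Sec.~\ref{lower} proves the lower bound. Two appendices contain auxiliary results on Blaschke products and Toeplitz matrices.

\section{Tensor formats and separable transforms}\label{formats}
\subsection{Canonical and Tucker tensors}
A Tucker tensor $\llbracket\mathcal C;U_1,U_2,U_3\rrbracket$ is the image of a core $\mathcal C$ under $U_1\otimes U_2\otimes U_3$. A canonical tensor of rank $R$ is a sum of $R$ outer products. A Kronecker product $V_1\otimes V_2\otimes V_3$ preserves both formats, since it only replaces the factors $U_p$ by $V_pU_p$. This property of the DFT underlies \cite[Sec.~4]{exl}, and we take it as the definition of our class.

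\subsection{Separable transform schemes}
\begin{defi}
A \emph{scheme} with lengths $M_1,M_2,M_3$ is a matrix
\begin{align}\label{scheme}
\widetilde G=(W_1\otimes W_2\otimes W_3)\,\diag(\mathcal D)\,(V_1\otimes V_2\otimes V_3)
\end{align}
with arbitrary $V_p\in\mathbb C^{M_p\times n}$, $W_p\in\mathbb C^{n\times M_p}$ and kernel tensor $\mathcal D\in\mathbb C^{M_1\times M_2\times M_3}$.
\end{defi}
In \cite{exl}, $V_p$ is the zero-padded DFT with $M_p=2n-1$, and $W_p$ is the inverse DFT followed by restriction.

For $u,u'\in\mathbb C^{n^2}$ we call $(I\otimes u)^*G(I\otimes u')\in\mathbb C^{n\times n}$ a \emph{section} of an $N\times N$ matrix $G$. All sections of \eqref{scheme} lie in the linear space
\[
\mathcal U:=\{W_1DV_1:\ D\text{ diagonal}\}.
\]
The following inequality restricts such spaces. It is also basic to the theory of commuting extensions \cite{degani,koiran}. We recall the short proof.

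\begin{lem}[\cite{strassen}]\label{strassen}
If $X_0,X_1,X_2\in\mathcal U$ and $X_0$ is invertible, then
\[
\rank\big(X_1X_0^{-1}X_2-X_2X_0^{-1}X_1\big)\le2(M_1-n).
\]
\end{lem}
\begin{proof}
Write $X_j=W_1D_jV_1$. Rank is lower semicontinuous, so we may assume that $D_0$ is invertible. After absorbing it into $W_1$ we have $D_0=I$. Then $P=I-V_1X_0^{-1}W_1$ is a projection of rank $M_1-n$, and the matrix in question equals $W_1(D_2PD_1-D_1PD_2)V_1$.
\end{proof}

\section{Discrete long-range interactions}\label{operators}
\subsection{Notation}
Matrix norms, and distances from $\mathcal U$, are spectral. The letters $C,c$ denote positive absolute constants that may change from line to line. Throughout we assume
\begin{align}\label{range}
n\ge n_0,\qquad 0<\epsilon\le c_0h^\gamma ,
\end{align}
where the absolute constant $n_0$ is sufficiently large and $c_0$ is sufficiently small. We put
\[
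L=\log n,\quad\lambda=\log(1/\epsilon),\quad\Lambda=L+\lambda,\quad\ell=\log\Lambda,\quad J=\lceil\Lambda\rceil,\quad\eta=\epsilon h^{-\gamma}.
\]
The function $v(t)=\lambda-\gamma L+\gamma t$ satisfies
\begin{align}\label{vint}
e^{-v(t)}=\eta s^\gamma\ \text{ for } s=e^{-t},\qquad \frac2{\pi^2}\int_0^Lv(t)\,\mathrm dt=d_\gamma .
\end{align}

We write functions on the unit circle in any of the variables
\[
\theta,\qquad z=e^{-\ii\theta},\qquad w=\frac{1-z}{1+z}=\ii\tan(\theta/2).
\]
For $f=\sum_jf_jz^j$ let $T(f)=(f_{i-j})_{i,j=1}^n$, so that $\|T(f)\|\le\|f\|_\infty$. For a finite set $S\subset(0,\infty)$ we define the Blaschke product
\[
B_S(w)=\prod_{s\in S}\frac{s-w}{s+w}=\prod_{s\in S}\frac{z-\rho_s}{1-\rho_sz},\qquad\rho_s=\frac{1-s}{1+s}.
\]
An explicit argument of $B_S$ always refers to the variable $w$.

\subsection{The collocation scheme and the demagnetizing tensor}
Let $\psi_1$ be the indicator function of $[-\frac12,\frac12]$, let $\psi_2=\psi_1*\psi_1$, and put $\Psi_b(\bs x)=\prod_p\psi_b(x_p)$. For a multi-index $\alpha$ with $|\alpha|\le2$ set $\gamma=2-|\alpha|$ and $b=\max\{1,|\alpha|\}$. With $\Gamma_\mu(\bs x)=e^{-\mu\|\bs x\|}\Gamma(\bs x)$, $\mu\ge0$, we define
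\[
K_\mu=\partial^\alpha(\Gamma_\mu*\Psi_b),\qquad G^\alpha_{\bs i\bs j}=h^\gamma K_0(\bs i-\bs j),\quad\bs i,\bs j\in\{1,\dots,n\}^3 .
\]
At most one derivative has to be placed on $\Gamma_\mu$. Hence $K_\mu$ is continuous, and $K_\mu\to K_0$ pointwise as $\mu\to0$.

The matrices $G^{e_q}$ are the three components of the potential operator of \cite{exl}, that is, midpoint collocation of \eqref{pot} with piecewise constant magnetization. The matrix $G^0$ is the same discretization of the Newton potential. The matrices $-G^{e_p+e_q}$ form the cell-averaged demagnetizing tensor \cite{newell}.

\begin{lem}\label{dft}
Let $V_1,W_1$ in \eqref{scheme} be the zero-padded DFT and the restricted inverse DFT of length $M_1$, where $n\le M_1\le2n-2$. Then $\|G^{e_1}-\widetilde G\|\ge ch$.
\end{lem}
\begin{proof}
Take the section with $u=u'$ the constant unit vector. For $\widetilde G$ its entries depend only on $i-j$ modulo $M_1$. For $G^{e_1}$ the entry with $i-j=\pm k$, $1\le k<n$, is $\mp h/(4\pi)$ times an average of solid angles. Each is subtended by a square of side $n$ at a point of height at most $n$ above the square, and so is at least $c$. Now write $M_1=k+k'$ with $1\le k,k'<n$ and compare the entries with $i-j=k$ and $i-j=-k'$.
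\end{proof}

\subsection{Convolution kernels in Fourier space}
Let $\hp(\xi)=\sin(\xi/2)/(\xi/2)$. For $\mu>0$, Poisson summation gives
\begin{align}\label{symbol}
f_\mu(\bs\theta):=\sum_{\bs j\in\mathbb Z^3}K_\mu(\bs j)e^{-\ii\bs j\cdot\bs\theta}
=\sum_{\bs\xi=\bs\theta+2\pi\bs l,\ \bs l\in\mathbb Z^3}\frac{(\ii\bs\xi)^\alpha}{\|\bs\xi\|^2+\mu^2}\prod_{p=1}^3\hp(\xi_p)^b .
\end{align}
For $\bs\theta\in[-\pi,\pi]^3$ the terms with $\bs l\ne\bs0$ are bounded, uniformly in $\mu$, by
\begin{align}\label{majorant}
C\prod_{p}(1+|l_p|)^{-4/3}.
\end{align}
The last series in \eqref{symbol} thus also defines $f_0$ away from the origin.

We sum over $l_1$ first. With primes for the last two coordinates,
\begin{align}\label{slices}
f_\mu(\bs\theta)=\sum_{\bs\xi'\in\bs\theta'+2\pi\mathbb Z^2}(\ii\bs\xi')^{\alpha'}\hp(\xi_2)^b\hp(\xi_3)^b\,E_\kappa(z_1),\qquad\kappa=\sqrt{\|\bs\xi'\|^2+\mu^2}.
\end{align}
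Here $E_\kappa(z)=\sum_je_\kappa(j)z^j$, and $e_\kappa$ is the derivative of order $\alpha_1$ of $\psi_b*e^{-\kappa|\cdot|}/(2\kappa)$. Since $\psi_b$ is supported in $[-1,1]$,
\begin{align}\label{geom}
e_\kappa(\pm j)=(\mp\kappa)^{\alpha_1}\frac{\hp(\ii\kappa)^b}{2\kappa}\,e^{-\kappa j}\qquad(j\ge1).
\end{align}

\section{FFT acceleration with short transforms}\label{upper}
\subsection{Rational quadrature}
We use a rational Szeg\H o quadrature rule \cite{bultheel}, whose nodes and weights form a Clark measure \cite{clark}. Given $S$, let $\Theta=z^nB_S$, regarded as a function of $z$, and let $M=n+|S|$. The equation $\Theta=1$ has $M$ simple roots $z_k=e^{-\ii\theta_k}$. They are given by
\begin{align}\label{nodes}
n\theta_k+2\sum_{s\in S}\arctan\frac{\tan(\theta_k/2)}{s}\in2\pi\mathbb Z,\qquad-\pi<\theta_k\le\pi .
\end{align}
Put
\begin{align}\label{V}
\omega_k=|\Theta'(z_k)|^{-1},\qquad V=\big(\sqrt{\omega_k}\,z_k^j\big)_{k\le M,\,j\le n},\qquad Q(f)=V^*\diag\big(f(z_k)\big)V .
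\end{align}

\begin{lem}\label{quad}
We have $V^*V=I$. For $\kappa>0$ and $f=\sum_{j\ge1}e^{-\kappa j}z^{\pm j}$,
\[
\|Q(f)-T(f)\|\le\frac{|B_S(\tanh(\kappa/2))|}{\sinh\kappa}.
\]
\end{lem}
\begin{proof}
On the circle $z\Theta'/\Theta=|\Theta'|$. Comparing residues and the value at infinity gives
\[
\frac1{1-\Theta(z)}=\sum_k\frac{\omega_k}{1-\bar z_kz}.
\]
For $j\ge0$ the moments $c_j=\sum_k\omega_k\bar z_k^{\,j}$ are therefore the Taylor coefficients of $1/(1-\Theta)$. These are real, so $c_{-j}=c_j$. The zeroth moment is $1$, and $c_j=0$ for $0<|j|<n$. This proves $V^*V=I$.

Let $\rho=e^{-\kappa}$, which corresponds to $w=s:=\tanh(\kappa/2)$. For the upper sign $Q(f)_{ij}=\sum_{k\ge1}\rho^kc_{k+j-i}$, and the zeroth moment contributes $T(f)_{ij}$. Hence
\[
\big(Q(f)-T(f)\big)_{ij}=\rho^{i-j}\sum_{k\ge n}c_k\rho^k=\frac{B_S(s)}{1-\Theta(\rho)}\,\rho^i\rho^{n-j}.
\]
The rank-one matrix $(\rho^i\rho^{n-j})$ has norm $\rho(1-\rho^{2n})/(1-\rho^2)$, and $|1-\Theta(\rho)|\ge1-\rho^n$. The quotient is at most $2\rho/(1-\rho^2)=1/\sinh\kappa$. For the lower sign take adjoints.
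\end{proof}

\subsection{Separable approximation of $G^\alpha$}
\begin{lem}\label{screened}
Let $\mu>0$ and suppose that $|B_S(s)|\le\delta s^\gamma$ for $\tanh(\mu/2)\le s\le1$. Then
\[
\|Q^{\otimes3}(f_\mu)-T^{\otimes3}(f_\mu)\|\le C\delta .
\]
\end{lem}
\begin{proof}
The maps $Q$ and $T$ agree on constants, and $\hp(\ii\kappa)\ge1$. By \eqref{geom} and Lemma~\ref{quad}, with $s=\tanh(\kappa/2)$,
\[
\|(Q-T)(E_\kappa)\|\le\kappa^{\alpha_1-1}\hp(\ii\kappa)^2\,\frac{|B_S(s)|}{\sinh\kappa}=2\kappa^{\alpha_1-3}s\,|B_S(s)| .
\]
In \eqref{slices} we have $\kappa\ge\mu$, $|\bs\xi'^{\alpha'}|\le\kappa^{|\alpha|-\alpha_1}$ and $(s/\kappa)^{1+\gamma}\le\min\{1,1/\kappa\}$. Thus, for every $\bs\theta'$,
\begin{align}\label{oneaxis}
\|(Q-T)(f_\mu(\cdot,\bs\theta'))\|\le2\delta\sum_{\bs\xi'}\min\{1,\|\bs\xi'\|^{-1}\}\,|\hp(\xi_2)\hp(\xi_3)|\le C\delta .
\end{align}
The same holds along the other two axes. Now write
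\[
Q^{\otimes3}-T^{\otimes3}=(Q-T)\otimes Q\otimes Q+T\otimes(Q-T)\otimes Q+T\otimes T\otimes(Q-T).
\]
Both $T(f)$ and $Q(f)$ are compressions of multiplication by $f$ through the isometry $x\mapsto\sum_jx_jz^j$, into $L^2$ of normalized arc length and of $\sum_k\omega_k\delta_{z_k}$, respectively. Each of the three terms, applied to $f_\mu$, is therefore a compression of multiplication by a matrix function bounded as in \eqref{oneaxis}.
\end{proof}

\begin{thm}\label{thm_upper}
Assume \eqref{range} and $|\alpha|=2-\gamma$. There is a matrix $V$ of the form \eqref{V}, depending only on $n,\epsilon,\gamma$, with
\[
M\le n+d_\gamma+C\Lambda\log\Lambda ,
\]
and a tensor $\mathcal D$ of canonical rank $\cO(\Lambda^2)$, such that the scheme with $V_p=V$ and $W_p=V^*$ satisfies $\|G^\alpha-\widetilde G\|\le\epsilon$.
\end{thm}
\begin{proof}
We first remove the singularity of $f_0$ by extrapolation in $\mu$. Let $\tau_j=\sin^2\frac{(2j-1)\pi}{4J}$, $1\le j\le J$, be the Chebyshev nodes of $[0,1]$, and let $y_j$ be the values at $0$ of their Lagrange polynomials. Discrete orthogonality of the Chebyshev polynomials gives $|y_j|\le2$. With $\mu_j=h\tau_j$,
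\[
\sum_jy_j\Gamma_{\mu_j}(\bs x)-\Gamma(\bs x)=\frac h{4\pi}\sum_{k\ge J}\frac{\sum_jy_j(-\tau_j)^k}{k!}\,\|h\bs x\|^{k-1}.
\]
On $[-n,n]^3$ the derivative $\partial^\alpha$ of the right side is at most
$Ch^{1+|\alpha|}J\sum_{k\ge J}k^22^k/k!\le h^{1+|\alpha|}e^{-J}$.
Put $f=h^\gamma\sum_jy_jf_{\mu_j}$. The entries of $G^\alpha-T^{\otimes3}(f)$ are then at most $h^3e^{-J}$, so its norm is at most $e^{-J}\le\epsilon/3$.

Next we choose $S$ by Lemma~\ref{blaschke} in Appendix~\ref{appA}, with
\begin{align}\label{Supper}
I=[-2\ell,L+5\ell],\qquad\nu=\tfrac2{\pi^2}(v+A\ell),
\end{align}
where $A$ is a large absolute constant. By \eqref{vint} we have $|S|\le d_\gamma+C\Lambda\ell$, and by part (i) of that lemma
\[
|B_S(s)|\le\eta\Lambda^{-2}s^\gamma\qquad(h\Lambda^{-3}\le s\le1).
\]
Since $\tau_j\ge1/(4J^2)$, we have $\tanh(\mu_j/2)\ge h\Lambda^{-3}$. Lemma~\ref{screened} gives
\[
\|Q^{\otimes3}(f)-T^{\otimes3}(f)\|\le CJ\epsilon\Lambda^{-2}\le\epsilon/3 .
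\]

It remains to separate the variables in $f$. As in \cite{exl} we use Gaussians. Let $X=e^{12\Lambda}$. Sinc quadrature of $1/x=\int_{\mathbb R}\exp(t-xe^t)\,\mathrm dt$ with step $c/\log X$ has relative error at most $1/(2X)$ for all $x>0$ \cite{beylkin}. Keep only the $\cO(\Lambda^2)$ nodes with $|t|\le3\log X$. The relative error is then at most $1/X$ on $[1/X,X]$. As all terms are positive, it is at most $1$ everywhere.

Insert this sum into \eqref{symbol} with $x=\|\bs\xi\|^2+\mu_j^2\ge e^{-3\Lambda}$. By \eqref{majorant}, each $f_{\mu_j}$ changes by at most $C(e^{3\Lambda}/X+X^{-1/6})\le Ce^{-2\Lambda}$. So $f$ turns into a function $\tilde f$ with $\|f-\tilde f\|_\infty\le\epsilon/3$. For a fixed node $t$, the sum over $\bs l$ is a product of three univariate functions, and the sum over $j$ is a scalar factor. Hence $\mathcal D=(\tilde f(\theta_{k_1},\theta_{k_2},\theta_{k_3}))$ has canonical rank $\cO(\Lambda^2)$. Finally $\widetilde G=Q^{\otimes3}(\tilde f)$, and $\|Q^{\otimes3}(f-\tilde f)\|\le\epsilon/3$ because $V$ is an isometry.
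\end{proof}

\subsection{Some practical issues}
The setup phase consists of choosing $S$ by \eqref{Supper}, solving the monotone scalar equations \eqref{nodes}, and sampling $\tilde f$. The evaluation is that of \cite[Alg.~2]{exl}, with $V$ and $V^*$ in place of the padded DFT and its inverse. Each column of a factor matrix is transformed by a nonequispaced FFT in $\cO(M\log M+M\Lambda)$ operations \cite{dutt}.

For $\epsilon=h^\beta$ with fixed $\beta>\gamma$, the transformed factor matrices are asymptotically half as long as before. A dense tensor has $(1+o(1))N$ transformed entries instead of about $8N$. A nonequispaced FFT costs more per entry than an FFT, and we make no claim about running times.

\begin{rmk}
If $S$ is the point $1$ repeated $n-1$ times, then \eqref{nodes} gives the DFT of length $2n-1$. Zero-padding thus places all zeros of the Blaschke product at $z=0$, whereas \eqref{Supper} spreads them over the length scales of the interaction.
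\end{rmk}

\section{Lower bound for arbitrary transforms}\label{lower}
In this section $\alpha=ae_2$ with $a\in\{0,1,2\}$, and $\widetilde G$ is any scheme with $\|G^\alpha-\widetilde G\|\le\epsilon$. We show that $\mathcal U$ contains approximations of three Toeplitz matrices, to which we then apply Lemma~\ref{strassen}.

\subsection{Sections of the operator}
For $0<\kappa\le1$ let $F_\kappa(\theta)=\ii^{-a}f_0(\theta,\kappa,0)$. This symbol describes the response to a transverse plane wave.

\begin{lem}\label{window}
There is an absolute constant $C_1$ such that $\dist(T(F_\kappa),\mathcal U)\le C\eta$ whenever $C_1\Lambda h\le\kappa\le1$.
\end{lem}
\begin{proof}
Choose $\chi\in C^J(\mathbb R)$ with values in $[0,1]$, equal to $1$ on $[n/4,3n/4]$ and supported in $[n/8,7n/8]$, with $|\chi^{(k)}|\le(CJ/n)^k$ for $k\le J$. Such a function is obtained by convolving an indicator function with $J+1$ normalized indicator functions of intervals of length $cn/J$. Let $\mathcal I$ be the set of integer points in $[3n/8,5n/8]^2$, and put
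\[
u(\bs j')=|\mathcal I|^{-1}1_{\mathcal I}(\bs j')e^{\ii\kappa j_2},\qquad u'(\bs j')=\chi(j_2)\chi(j_3)e^{\ii\kappa j_2}.
\]
Then $\|u\|\|u'\|\le C$. The corresponding section of $h^{-\gamma}G^\alpha$ is therefore within $C\eta$ of $\mathcal U$.

For $\mu>0$ compare the same section of $T^{\otimes3}(f_\mu)$ with $T(f_\mu(\cdot,\kappa,0))$. The entry $(i_1,j_1)$ of the difference is, up to unimodular factors, an average over $\bs i'\in\mathcal I$ of the sums
\begin{align}\label{tail}
\sum_{\bs j'\in\mathbb Z^2}g(\bs j')e^{\ii\kappa j_2},\qquad g(\bs y)=K_\mu(i_1-j_1,\bs i'-\bs y)\big(1-\chi(y_2)\chi(y_3)\big).
\end{align}
The function $g$ vanishes for $\|\bs y-\bs i'\|<n/8$.

In its second variable, $\Gamma_\mu$ extends holomorphically to the disc of radius $\|\bs x\|/4$ about $x_2$. It is bounded there by $C/\|\bs x\|$, uniformly in $\mu$, because the sum of squares keeps real part at least $\frac7{16}\|\bs x\|^2$. Cauchy's estimates give
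\[
|\partial_2^kK_\mu(\bs x)|\le C(CJ)^k\|\bs x\|^{-1-a-k}\qquad(k\le J,\ \|\bs x\|\ge4).
\]
The derivatives of the cutoff vanish unless $\|\bs y-\bs i'\|\le n$. By the Leibniz rule,
\[
|\partial_{y_2}^Jg(\bs y)|\le(CJ)^J\,(n+\|\bs y-\bs i'\|)^{-1-a-J}.
\]
Sum by parts $J$ times in $j_2$. Since $J\le n/2$ and $|1-e^{\ii\kappa}|\ge\kappa/2$, the sum \eqref{tail} is at most $n^{1-a}(CJ/(\kappa n))^J$. For large $C_1$ the two matrices thus differ in norm by at most $n^{2-a}e^{-J}\le\eta$. Now let $\mu\to0$.
\end{proof}

The symbol $F_\kappa$ contains aliasing terms from the piecewise constant basis. They are too large to be neglected one by one, but they are holomorphic in $\kappa$.

\begin{lem}\label{structure}
The function $F_1$ is continuous and positive. There is an absolute constant $r_0>0$ such that, for $0<s=\tanh(\kappa/2)\le r_0$ and $|z|=1$,
\begin{align}\label{resolvent}
\frac{s^2}{s^2-w^2}=\beta(s)F_\kappa(z)+s\,\Phi(s,z),\qquad|\beta(s)|\le Cs^\gamma .
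\end{align}
Here $\Phi$ is holomorphic in $s$ on the complex disc $|s|\le r_0$, and $|\Phi|\le C$ there.
\end{lem}
\begin{proof}
Continuity follows from \eqref{majorant}. For $a=2$ all terms of the series for $F_1$ are nonnegative and the central one is positive. For $a\le1$ we have
\[
F_1(\theta)=\int_0^\infty\Big(\sum_{\xi\in\theta+2\pi\mathbb Z}\hp(\xi)e^{-t\xi^2}\Big)\Big(\sum_{\xi\in1+2\pi\mathbb Z}\xi^a\hp(\xi)e^{-t\xi^2}\Big)\mathrm dt .
\]
The first bracket is even in $\theta$ and equals $1$ at $\theta=0$. For $0<\theta\le\pi$, its parts with $\xi>0$ and $\xi<0$ are alternating series with decreasing moduli and positive first term. So it is positive, and this also covers the second bracket for $a=0$. For $a=1$ the second bracket is $2\sin(\frac12)\sum_l(-1)^le^{-t(1+2\pi l)^2}$. This is a positive multiple of the Dirichlet heat kernel of $(-\pi,\pi)$ at the points $0$ and $1$, hence positive.

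For \eqref{resolvent} we use \eqref{geom} with $\alpha_1=0$ and the Poisson kernel
\[
\sum_{j\in\mathbb Z}e^{-\kappa|j|}z^j=s+\frac{s(1-s^2)}{s^2-w^2}.
\]
They give
\[
E_\kappa=\frac{\hp(\ii\kappa)^b}{2\kappa}\Big(s+\frac{s(1-s^2)}{s^2-w^2}\Big)-\int\psi_b(x)\frac{\sinh(\kappa|x|)}{2\kappa}\,\mathrm dx .
\]
Only $l_3=0$ contributes to $F_\kappa$, and the terms with $l_2=0$ add up to $\kappa^a\hp(\kappa)^bE_\kappa$. The terms with $l_2\ne0$ are holomorphic in $\kappa$ and obey \eqref{majorant} for complex $|\kappa|\le1$, since $\operatorname{Re}\xi_2^2\ge cl_2^2$. Therefore
\[
F_\kappa=\frac1{\beta(s)}\,\frac{s^2}{s^2-w^2}+\mathcal R(s,z),\qquad
\beta(s)=\frac{2\kappa^{1-a}s}{\hp(\kappa)^b\,\hp(\ii\kappa)^b\,(1-s^2)},
\]
where $\mathcal R$ is holomorphic near $s=0$ and bounded uniformly in $z$. The function $\beta$ is holomorphic near $0$ and vanishes there to order $\gamma$. If $\gamma=0$, every term of $\mathcal R$ has a factor $\sin^2(\kappa/2)$. In all cases $\beta\mathcal R$ vanishes at $s=0$, and we take $\Phi=-\beta\mathcal R/s$.
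\end{proof}

\subsection{Rational symbols}
\begin{lem}\label{synthesis}
Let $S\subset[C_1\Lambda h,\infty)$ be finite, with $r:=4\sum_{s\in S}s\le r_0$. Let $g$ be an even rational function of $w$ with $g(\infty)=0$, whose poles are simple and lie in $S\cup(-S)$. Then
\[
\dist(T(g),\mathcal U)\le C\|g\|_\infty\Big(r+\sum_{s\in S}\frac{\eta s^\gamma}{|B_{S\setminus\{s\}}(s)|}\Big).
\]
\end{lem}
\begin{proof}
Let $\|g\|_\infty=1$ and write $g=\sum_sc_s\,s^2/(s^2-w^2)$. By the maximum principle, $|gB_S|\le1$ for $\operatorname{Re}w\ge0$. At $w=s$ this gives $|c_s|\le4/|B_{S\setminus\{s\}}(s)|$. By \eqref{resolvent},
\[
g=\sum_sc_s\beta(s)F_{\kappa(s)}+\sum_sc_ss\,\Phi(s,z).
\]
Lemma~\ref{window} applies to each term of the first sum.

The residue of $g$ at $s$ is $-c_ss/2$. The second sum therefore equals $-\frac1{\pi\ii}\oint g(\zeta)\Phi(\zeta,z)\,\mathrm d\zeta$, taken around the half disc $|\zeta|\le r$, $\operatorname{Re}\zeta\ge0$. On the diameter $|g|\le1$. On the arc $|B_S|\ge\prod_s(1-2s/r)\ge\frac12$, so $|g|\le2$. The second sum is thus at most $Cr$.
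\end{proof}

\subsection{The minimal length}
\begin{thm}\label{thm_lower}
Assume \eqref{range} and $\alpha=(2-\gamma)e_q$. Every scheme with $\|G^\alpha-\widetilde G\|\le\epsilon$ satisfies
\[
M_p\ge n+d_\gamma-C\Lambda\log\Lambda\qquad\text{for both }p\ne q .
\]
\end{thm}
\begin{proof}
By symmetry let $p=1$ and $q=2$. If $n<C_1\Lambda$, then $n+d_\gamma=\cO(\Lambda\ell)$ and there is nothing to prove.

Otherwise choose a real trigonometric polynomial $\varphi$, independent of $n$ and $\epsilon$, with $\|\varphi-F_1\|_\infty\le c_0$. Put $A_0=T(\varphi)$. Lemmas~\ref{window} and~\ref{structure} give
\begin{align}\label{A0}
cI\le A_0\le CI,\qquad\dist(A_0,\mathcal U)\le Cc_0 ,
\end{align}
with constants independent of the small number $c_0$. So $\mathcal U$ contains an invertible matrix, and $M_1\ge n$. This settles the case $\min\{L,\lambda\}<40\ell$, in which $d_\gamma=\cO(\Lambda\ell)$. From now on $L,\lambda\ge40\ell$.

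\emph{Choice of the symbols.} Take $S$ from Lemma~\ref{blaschke} with
\[
I=[10\ell,L-10\ell],\qquad\nu=\tfrac2{\pi^2}(v-3\ell).
\]
The lemma applies since $10\ell\le v\le\lambda$ on $I$. We have $|S|\le\Lambda^2$ and $S\subset[h\Lambda^{10},\Lambda^{-10}]$. By part (ii) of the lemma and \eqref{vint}, each summand in Lemma~\ref{synthesis} is at most $C\Lambda^{-3}$. The bound there is thus at most $C\|g\|_\infty/\Lambda$.

Every closed unit interval in $I$ contains a node. Let $S_0\subset S$ consist of one point $e^{-t}$ for each interval $[10\ell+2k,10\ell+2k+1]\subset I$, $k=0,1,\dots$, with $t$ in that interval. Let $S_1$ consist of the points of $S\setminus S_0$ in $[h\Lambda^{15},\Lambda^{-15}]$, omitting one if necessary to make $d=|S_1|$ even. Then $|S_0|\le L$, and \eqref{vint} gives
\begin{align}\label{dcount}
d\ge d_\gamma-C\Lambda\ell .
\end{align}
With $B=B_{S_1}$ define
\[
\sigma=\sum_{s\in S_0}\frac{sw}{s^2-w^2},\qquad g_0=B-\frac1B,\qquad g_1=B+\frac1B-2,\qquad g_2=\sigma g_0 .
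\]
For $w=\ii y$ the value of $\sigma$ is imaginary, and $|\sigma|=\sum_{s\in S_0}\big(2\cosh\log(|y|/s)\big)^{-1}$. Hence $|\sigma|\le C$ for all $y$, and $|\sigma|\ge c$ if $-\log|y|\in I$.

Since $B(-w)=1/B(w)$ and $B(\infty)=1$, the functions $g_1$ and $g_2$ satisfy the hypotheses of Lemma~\ref{synthesis}. (The function $g_0$ is odd, which is the reason for the factor $\sigma$.) The matrices $A_j=T(g_j)$ therefore obey
\begin{align}\label{A12}
\|A_j\|\le C,\qquad\dist(A_j,\mathcal U)\le C/\Lambda\qquad(j=1,2).
\end{align}

\emph{The commutator.} On the circle $1/B=\bar B$, so $[A_1,T(g_0)]=2[T(B)^*,T(B)]$. Also $d\sum_{s\in S_1}1/s\le n\Lambda^{-11}$. By Lemma~\ref{ends} in Appendix~\ref{appB}, this commutator has at least $2d$ singular values $\ge1$.

To pass from $g_0$ to $g_2$, let $\tau=\sigma/(\sigma^2-\delta^2)$ with $\delta>0$. This rational function has degree at most $4L$. On the circle,
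\[
|\tau|\le\frac1{2\delta},\qquad1-\tau\sigma=\frac{\delta^2}{|\sigma|^2+\delta^2}.
\]
If $-\log|y|\notin I$, then the factors of $B(\ii y)$ are all within $2\Lambda^{-5}$ of $1$, or all within $2\Lambda^{-5}$ of $-1$. In that case $|g_0|\le4\Lambda^{-3}$. Consequently $\|g_0-\tau g_2\|_\infty\le C\delta^2+4\Lambda^{-3}$, and we fix an absolute $\delta$ for which this is at most $1/16$. As $\|A_1\|\le4$, the matrix $[A_1,T(\tau g_2)]$ has at least $2d$ singular values $\ge1/2$. By Lemma~\ref{widom} it differs from $T(\tau)[A_1,A_2]$ by a matrix of rank $\cO(L)$. Hence $[A_1,A_2]$ has at least $2d-CL$ singular values $\ge\delta$.

\emph{Passage to $\mathcal U$.} Again by Lemma~\ref{widom}, the ranks of $[A_0,A_j]$, and hence of $[A_0^{-1},A_j]$, are bounded in terms of the degree of $\varphi$. Thus
\[
Y=A_1A_0^{-1}A_2-A_2A_0^{-1}A_1
\]
differs from $A_0^{-1}[A_1,A_2]$ by a matrix of bounded rank. It has at least $2d-CL$ singular values $\ge c$, with $c$ independent of $c_0$. By \eqref{A0} and \eqref{A12}, replacing $A_0,A_1,A_2$ by nearest elements of $\mathcal U$ changes $Y$ by at most $C(c_0+1/\Lambda)$. For small $c_0$ and large $n_0$ the new matrix has rank at least $2d-CL$. Lemma~\ref{strassen} yields $M_1-n\ge d-CL$, and \eqref{dcount} completes the proof.
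\end{proof}

\begin{cor}\label{final}
Under \eqref{range}, the least value of $\max_pM_p$ over all schemes that approximate $G^{(2-\gamma)e_q}$ with error at most $\epsilon$ is given by \eqref{main}. If one set of transforms is to serve all $G^\alpha$ with $|\alpha|=2-\gamma$, each with error at most $\epsilon$, then \eqref{main} is the least value of each single $M_p$.

In particular, for the potential operator of \cite{exl} and $\epsilon=h^2$, the least length is
\[
n+\frac3{\pi^2}\log^2n+\cO(\log n\log\log n),
\]
while the zero-padded DFT needs length $2n-1$.
\end{cor}
\begin{proof}
Combine Theorems~\ref{thm_upper} and~\ref{thm_lower}. For common transforms and a given axis $p$, apply the latter with some $q\ne p$. The last statement is Lemma~\ref{dft}.
\end{proof}

\section{Conclusion}
For the potential operator at second order accuracy, the length $2n-1$ used in \cite{exl} is exactly what the zero-padded DFT requires. Moving the frequencies reduces the padding to order $\log^2n$ and retains an isometric transform, a kernel of low rank and quasi linear cost. No separable transform scheme improves the leading constant. The results concern uniform cubic grids and the range \eqref{range}. For the demagnetizing tensor at fixed $\epsilon$ the remainder in \eqref{main} dominates $d_0$, and we only obtain a padding of $\cO(\log n\log\log n)$. The sharp order in that regime, and the case of nonuniform tensor grids, remain open.

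\appendix
\section{Blaschke products with prescribed zero density}\label{appA}
Zeros whose density is affine in $\log s$ are a classical device of rational approximation; see \cite{tnw} and the references there. We need the following two estimates.

\begin{lem}\label{blaschke}
Let $I$ be a compact interval and $\nu$ an affine function with $|\nu'|\le1$ and $1\le\nu\le\Lambda^2$ on $I$. Call $t\in I$ a node if $\int_{\min I}^t\nu$ is a positive integer, and let $S$ consist of the points $e^{-t}$ with $t$ a node. Then $|S|=\lfloor\int_I\nu\rfloor$, and:
\begin{enumerate}
\item[(i)] if $[t-2\ell,t+2\ell]\subset I$, then $|B_S(e^{-t})|\le\Lambda^C\exp(-\frac{\pi^2}2\nu(t))$;
\item[(ii)] if $s=e^{-t}\in S$, then $|B_{S\setminus\{s\}}(s)|\ge c\exp(-\frac{\pi^2}2\nu(t))$.
\end{enumerate}
\end{lem}
\begin{proof}
A node $t_j$ contributes $H(t_j-t)$ to $-\log|B_S(e^{-t})|$, where
\[
H(u)=\log\coth\frac{|u|}2=2\sum_{k\ge1\text{ odd}}\frac{e^{-k|u|}}k,\qquad\int_{\mathbb R}H=\frac{\pi^2}2 .
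\]
The function $H$ decreases in $|u|$. The nodes cut $I$ into cells of $\nu$-mass at most $1$, with equality between consecutive nodes.

For (ii), bound $H(t_j-t)$ from above by the integral of $H(u-t)\nu(u)$ over the cell adjacent to $t_j$ on the side towards $t$. These cells are distinct. The sum is therefore at most $\int_{\mathbb R}H(u)(\nu(t)+|u|)\,\mathrm du=\frac{\pi^2}2\nu(t)+C$.

For (i) we may assume that $t$ is not a node. Bound $H(t_j-t)$ from below by the integral over the adjacent cell on the side away from $t$. Only the cell containing $t$ is missed. Its integral is at most $\Lambda^2\int_{|u|\le\Lambda^{-2}}H+H(\Lambda^{-2})\le C\ell$. Since $H$ is even and $\nu$ is affine, the integral over $I$ is at least $\nu(t)\int_{|u|\le2\ell}H\ge\frac{\pi^2}2\nu(t)-C$.
\end{proof}

\section{Commutators of Toeplitz matrices}\label{appB}
The first lemma is a standard consequence of Widom's product formula \cite{boettcher}.

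\begin{lem}\label{widom}
Let $\varphi$ be rational of degree $k$ without poles on the circle, and let $g$ be bounded. Then $T(\varphi g)-T(\varphi)T(g)$ and $T(\varphi g)-T(g)T(\varphi)$ have rank at most $2k$.
\end{lem}
\begin{proof}
Let $P$ be the projection of $L^2$ of the circle onto the span of $z,\dots,z^n$. The differences are $P\varphi(I-P)gP$ and $Pg(I-P)\varphi P$. Each of $P\varphi(I-P)$ and $(I-P)\varphi P$ consists of two Hankel blocks, and these have rank at most $k$ by Kronecker's theorem.
\end{proof}

\begin{lem}\label{ends}
Let $S\subset(0,1]$ have $d$ elements, with $d\sum_{s\in S}1/s\le n/500$, and let $T=T(B_S)$. Then $T^*T-TT^*$ has at least $2d$ singular values $\ge1/2$.
\end{lem}
\begin{proof}
Write $B_S=\sum_{k\ge0}b_kz^k$ with real $b_k$, and let $\mathbf T$ be its lower triangular Toeplitz matrix on $\ell^2(\{1,2,\dots\})$. This is an isometry whose range has codimension $d$. So $\Pi=I-\mathbf T\mathbf T^*$ is an orthogonal projection of rank $d$, with $\Pi_{jj}=\sum_{k\ge j}b_k^2$.

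On the circle, $|\mathrm dB_S/\mathrm dz|=\sum_s(1-\rho_s^2)/|1-\rho_sz|^2$ has mean $d$ and maximum $\sum_s1/s$. Hence $\sum_kk^2b_k^2\le n/500$. Let $P_k$ project onto the first $k$ coordinates and put $n'=\lfloor n/2\rfloor\ge n/3$. Then
\[
\|(I-P_{n'})\Pi\|^2\le\sum_{j>n'}\Pi_{jj}=\sum_{k>n'}(k-n')b_k^2\le\frac1{n'}\sum_kk^2b_k^2\le\frac1{144}.
\]
Thus $\Pi'=P_{n'}\Pi P_{n'}$ satisfies $\|\Pi-\Pi'\|\le1/6$, and it has $d$ eigenvalues $\ge5/6$.

Since $\mathbf T$ is lower triangular, $I-TT^*=P_n\Pi P_n$. Let $Z$ reverse the order of the $n$ coordinates. Then $ZTZ=T^*$, so $I-T^*T=Z(I-TT^*)Z$. Hence $T^*T-TT^*$ is within $1/3$ of $\Pi'-Z\Pi'Z$. The last two terms act on disjoint sets of coordinates, so their difference has $2d$ singular values $\ge5/6$.
\end{proof}

\end{document}
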